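\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\tv}{\widetilde v}
\newcommand{\ee}{\mathrm e}

\title{A Monomial Proof of the Finite-Step Guarantee\\
for Spectral-Residual Continuous Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frame potential (FP) is a standard design criterion for
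Kronecker-structured tensor sampling. Li, Xu, and Xie proved that their
spectral-residual continuous greedy method (SR-CG) attains at least a
fraction $1-\ee^{-(1-\eta)\tau_0}$ of the optimal FP reduction, where
$\tau_0$ is the direction threshold and $\eta$ is the residual threshold.
Their proof imports a submodularity theorem for tensor FP, transfers it to
the multilinear extension, and applies concavity along nonnegative
directions. We give a self-contained proof that needs none of these three
steps. The retained FP is a polynomial with nonnegative coefficients, and
on the unit cube a monomial is at most one and at most its derivative in
any variable that it contains. These two bounds show directly that the
gradient along an optimal design dominates the optimality gap, after which
the usual contraction gives the theorem. The hypotheses and the constant
are unchanged.
\end{abstract}

\section{Introduction}
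A Kronecker-structured sampler observes a tensor on a Cartesian product of
index sets, one for each mode. Under a shared budget, these sets can be
chosen by minimizing the frame potential (FP) of the sampled system or,
equivalently, by maximizing the normalized FP reduction $v(\cC)$ produced
by a set $\cC$ of removed rows \cite{ranieri,ortiz}. Li, Xu, and Xie
\cite{lixuxie} introduced spectral-residual continuous greedy (SR-CG) for
this problem. Their main result \cite[Theorem~1]{lixuxie} states that the
final fractional state achieves the factor $1-\ee^{-(1-\eta)\tau_0}$ for
the multilinear extension $\tv$.

The central step in a continuous-greedy analysis is the \emph{gap
inequality}
\begin{equation}
 v(\cC)-\tv(\bx)\le\sum_{e\in\cC}\partial_e\tv(\bx).
 \label{eq:gap}
\end{equation}
It has two standard derivations. One shows that $\tv$ is monotone and has
diminishing returns, deduces concavity along nonnegative directions, and
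compares $\bx$ with the coordinatewise maximum $\bx\vee\one_\cC$
\cite{vondrak,bian,lixuxie}. The other averages a discrete marginal
inequality over a random set and converts expected marginals into
derivatives \cite{ccpv}. Both require $v$ to be monotone and submodular,
which for tensor FP is a separate theorem \cite[Theorem~2]{ortiz}.

We obtain \eqref{eq:gap} from the definition of FP. Since FP is built from
squared inner products, $1-\tv$ has nonnegative coefficients as a
polynomial in $\by=\one-\bx$. A monomial that contains a variable from
$\cC$ is bounded by its derivative in that variable. Any other monomial is
bounded by one, which is its value after $\cC$ is removed. The weighted sum
of these bounds is \eqref{eq:gap}.

The paper makes two contributions:
\begin{enumerate}[leftmargin=1.8em]
\item We replace the submodularity theorem and its transfer to the
continuous domain by a two-case comparison for a single monomial
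(Lemma~\ref{lem:monomial}).
\item We deduce the full finite-step guarantee (Theorem~\ref{thm:finite})
and its consequence for the discrete output (Corollary~\ref{cor:output}).
All supporting facts, including the validity of the direction certificate,
are proved here.
\end{enumerate}

\subsection{Related work}
Ranieri et al.\ \cite{ranieri} used FP reduction for greedy sensor
placement, and Ortiz-Jim\'enez et al.\ \cite{ortiz} extended it to tensors.
The algorithm, the gradient intervals, and the guarantees studied here are
due to Li et al.\ \cite{lixuxie}. Our Lemma~\ref{lem:direction} condenses
the argument of their Lemmas~3--5 and is included for completeness. Its
choice of interval endpoints is the worst-case scenario familiar from
robust optimization with interval data \cite{yaman}.

Continuous greedy is due to Vondr\'ak \cite{vondrak} and Calinescu et al.\
\cite{ccpv}. Bian et al.\ \cite{bian} allow variable steps and a
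multiplicatively inexact oracle, with an additive loss controlled by a
Lipschitz constant. These analyses end by contracting the optimality gap,
as Nemhauser et al.\ \cite{nwf} did for discrete greedy. We use the same
final step.

Nonnegativity of the coefficients means that $v$ is a weighted coverage
function. Ageev and Sviridenko \cite{ageev} and Karimi et al.\
\cite{karimi} treat coverage polynomials term by term in order to compare
them with a concave relaxation, and pipage rounding also originates in
\cite{ageev}. We apply the termwise viewpoint to the gradient of tensor FP.
Inequality \eqref{eq:gap} is not new, and its termwise verification may be
folklore for coverage functions. We know of no earlier use of that
verification for FP sampling.

\section{Problem formulation}
We recall the sampling problem of \cite{ortiz,lixuxie}, mostly in the
notation of \cite{lixuxie}. The incidence vector of a set $\cC$ is
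$\one_\cC$. For any weights $z_e$, we write $z(\cC)=\sum_{e\in\cC}z_e$.

\subsection{Frame-potential sampling problem}
For $r=1,\ldots,R$, let $\mathbf U_r\in\mathbb R^{N_r\times K_r}$ have full
column rank, with rows $(\bu_i^{(r)})^\top$ indexed by $\cN_r=[N_r]$. A
design $\cL=(\cL_1,\ldots,\cL_R)$ retains the rows $\cL_r\subseteq\cN_r$,
and its FP is
\begin{equation*}
 F(\cL)=\prod_{r=1}^R\ \sum_{i,j\in\cL_r}w_{ij}^{(r)},
 \qquad
 w_{ij}^{(r)}=\bigl((\bu_i^{(r)})^\top\bu_j^{(r)}\bigr)^2\ge0.
\end{equation*}
The full design $\cN=(\cN_1,\ldots,\cN_R)$ has $F(\cN)=\prod_rZ_r$, where
$Z_r=\sum_{i,j}w_{ij}^{(r)}>0$. Fix integers $K_r\le\kappa_r\le N_r$ and
$\sum_r\kappa_r\le L\le\sum_rN_r$. The task is to minimize $F(\cL)$ subject
to $\sum_r|\cL_r|=L$ and $|\cL_r|\ge\kappa_r$. The minimum is denoted by
$F^*$.

\subsection{Equivalent complement problem}
Let $\cE=\{(r,i):1\le r\le R,\ i\in\cN_r\}$ and $B=\sum_rN_r-L$. Removing
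$\cC\subseteq\cE$ deletes the rows $\cC_r=\{i:(r,i)\in\cC\}$ from mode $r$
and leaves a design $\cL(\cC)$. The task becomes that of maximizing
\begin{equation*}
 v(\cC)=1-\frac{F(\cL(\cC))}{F(\cN)}\in[0,1]
 \quad\text{over}\quad
 \cB_B=\{\cC\subseteq\cE:|\cC|=B,\ |\cC_r|\le N_r-\kappa_r\ \forall r\}.
\end{equation*}
The members of $\cB_B$ are called bases.

\section{Spectral-residual continuous greedy}
This section defines the quantities that occur in the guarantee and checks
the direction certificate. The rules by which SR-CG proposes bases and
orders gradient queries do not enter the analysis and may be arbitrary.

\subsection{Multilinear extension and gradient}
For a state $\bx\in[0,1]^\cE$, put $\by=\one-\bx$ and
\begin{equation}
 H_r=\sum_iw_{ii}^{(r)}y_i^{(r)}
 +\sum_{i\ne j}w_{ij}^{(r)}y_i^{(r)}y_j^{(r)},
 \qquad
 P(\by)=\prod_{r=1}^R\frac{H_r}{Z_r},
 \qquad
 \tv(\bx)=1-P(\by).
 \label{eq:P}
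\end{equation}
The function $\tv$ is affine in each coordinate and satisfies
$\tv(\one_\cC)=v(\cC)$, so it is the multilinear extension of $v$. In
particular, $\tv(\boldsymbol0)=0$. Every $H_r$ has nonnegative coefficients
in $\by$, and hence so does $P$. The gradient coordinates therefore satisfy
\begin{equation*}
 g_e:=\partial_e\tv(\bx)=\partial_eP(\by)\ge0.
\end{equation*}

\subsection{Gradient intervals and certified direction}
Fix $e=(r,i)$ and suppress the mode superscript. Differentiating
\eqref{eq:P} gives
\begin{equation}
 g_e=\gamma\Bigl(w_{ii}+2\sum_{j\ne i}w_{ij}y_j\Bigr),
 \qquad
 \gamma=\frac1{Z_r}\prod_{s\ne r}\frac{H_s}{Z_s}\ge0.
 \label{eq:grad}
\end{equation}
Let $\bar y$ be the mean of the $y_j$ in mode $r$. Set
$b_i=\sum_{j\ne i}w_{ij}$,
$\mathbf M=\sum_j(y_j-\bar y)\bu_j\bu_j^\top$, and
$\mu=\operatorname{tr}(\mathbf M)/K_r$. SR-CG uses two intervals, with
centers and radii
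\begin{align*}
 q_{\rm mean}&=\gamma(w_{ii}+2b_i\bar y),
 &\rho_{\rm mean}&=2\gamma b_i\max_j|y_j-\bar y|,\\
 q_{\rm spec}&=q_{\rm mean}
 +2\gamma\bigl[\mu\|\bu_i\|_2^2-w_{ii}(y_i-\bar y)\bigr],
 &\rho_{\rm spec}&=2\gamma\|\mathbf M-\mu\mathbf I\|_2\|\bu_i\|_2^2.
\end{align*}
The working interval $[\ell_e,u_e]$ is the nonnegative part of their
intersection. If coordinate $e$ is queried exactly, this interval is
replaced by $[g_e,g_e]$.

Given a base $\cA$, let $z_e=\ell_e$ for $e\in\cA$ and $z_e=u_e$ for
$e\notin\cA$. The certificate of $\cA$ is
\begin{equation*}
 \tau_\cA=\frac{g(\cA)}{g(\cA)+\epsilon_\cA}\in[0,1],
 \qquad
 \epsilon_\cA=\max_{\cC\in\cB_B}z(\cC)-z(\cA)\ge0,
\end{equation*}
with the convention $0/0=1$.

\begin{lemma}[Certified direction]\label{lem:direction}
At every state, $g(\cA)\ge\tau_\cA\,g(\cC)$ for all $\cA,\cC\in\cB_B$.
\end{lemma}
\begin{proof}
Subtract the two centers from \eqref{eq:grad} and use
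$\bu_i^\top\mathbf M\bu_i=\sum_jw_{ij}(y_j-\bar y)$:
\begin{equation*}
 g_e-q_{\rm mean}=2\gamma\sum_{j\ne i}w_{ij}(y_j-\bar y),
 \qquad
 g_e-q_{\rm spec}=2\gamma\,\bu_i^\top(\mathbf M-\mu\mathbf I)\bu_i.
\end{equation*}
These differences have absolute values at most $\rho_{\rm mean}$ and
$\rho_{\rm spec}$, so $\ell_e\le g_e\le u_e$. Thus $g_e-z_e$ is nonnegative
on $\cA$ and nonpositive elsewhere, which gives
$g(\cC)-z(\cC)\le g(\cA)-z(\cA)$. Hence
$g(\cC)\le g(\cA)+\epsilon_\cA$. Multiplication by $\tau_\cA$ proves the
claim, including the case $g(\cA)=\epsilon_\cA=0$.
\end{proof}

\subsection{Residual-controlled steps}
A completed run consists of accepted bases $\cC_0,\ldots,\cC_{T-1}$ and
step lengths $s_t\ge0$ with $\sum_ts_t=1$. Its states
\begin{equation*}
 \bx_0=\boldsymbol0,\qquad \bx_{t+1}=\bx_t+s_t\one_{\cC_t}
\end{equation*}
all lie in $[0,1]^\cE$. Write $g_t$ for the gradient at $\bx_t$, let
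$\tau_t$ be the certificate of $\cC_t$ at that state, and put
$D_t=g_t(\cC_t)$. The residual of step $t$ is
\begin{equation}
 \mathcal R_t(s_t)=s_tD_t-\bigl[\tv(\bx_{t+1})-\tv(\bx_t)\bigr].
 \label{eq:residual}
\end{equation}
For thresholds $0\le\tau_0\le1$ and $0\le\eta<1$, SR-CG requires
$\tau_t\ge\tau_0$ and $\mathcal R_t(s_t)\le\eta s_tD_t$ at every step.

\section{Guarantees}
We prove the gap inequality and the main theorem first. We then pass to the
discrete output and describe the scope of the argument.

\subsection{Finite-step approximation guarantee}
The only property of FP needed for \eqref{eq:gap} is the sign of the
coefficients in \eqref{eq:P}.

\begin{lemma}[Monomial comparison]\label{lem:monomial}
Let $P$ be any polynomial with nonnegative coefficients in the variables
$(y_e)_{e\in\cE}$. For all $\by\in[0,1]^\cE$ and $\cC\subseteq\cE$,
\begin{equation}
 P(\by)\le P(\one_{\cE\setminus\cC})+\sum_{e\in\cC}\partial_eP(\by).
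 \label{eq:monomial}
\end{equation}
\end{lemma}
\begin{proof}
Both sides are linear in $P$, so it suffices to treat a monomial $m$ with
coefficient one. Every term on the right is nonnegative. If $m$ contains no
variable from $\cC$, then $m(\by)\le1=m(\one_{\cE\setminus\cC})$. If $m$
contains $y_e$ for some $e\in\cC$, then $m(\by)\le\partial_em(\by)$, since
differentiation replaces one factor $y_e\le1$ by a positive integer.
\end{proof}
For the polynomial in \eqref{eq:P}, inequality \eqref{eq:monomial} reads
$1-\tv(\bx)\le1-v(\cC)+g(\cC)$. This is exactly \eqref{eq:gap}.

\begin{theorem}[Finite-step approximation guarantee]\label{thm:finite}
Let $\cC^\star$ be an optimal base. If a run with $\sum_ts_t=1$ has
$\tau_t\ge\tau_0$ and $\mathcal R_t(s_t)\le\eta s_tD_t$ for all $t$, then
\begin{equation*}
 \tv(\bx_T)\ge\bigl[1-\ee^{-(1-\eta)\tau_0}\bigr]v(\cC^\star).
\end{equation*}
\end{theorem}
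\begin{proof}
Put $c=(1-\eta)\tau_0$ and $\delta_t=v(\cC^\star)-\tv(\bx_t)$. The residual
condition with \eqref{eq:residual}, Lemma~\ref{lem:direction}, and
\eqref{eq:gap} give, in this order,
\begin{equation*}
 \delta_t-\delta_{t+1}
 \ge(1-\eta)s_tD_t
 \ge cs_t\,g_t(\cC^\star)
 \ge cs_t\delta_t.
\end{equation*}
Since $0\le1-cs_t\le\ee^{-cs_t}$ and $\delta_0=v(\cC^\star)\ge0$, it
follows that
$\delta_T\le\delta_0\prod_t(1-cs_t)\le\ee^{-c}v(\cC^\star)$.
\end{proof}
This completes the proof of \cite[Theorem~1]{lixuxie}. Keeping $\tau_t$ in
place of $\tau_0$ in the same chain gives the run-dependent factor
$1-\prod_t\{1-(1-\eta)s_t\tau_t\}$, which also appears in
\cite[Lemma~7]{lixuxie}.

\subsection{Deterministic rounding and exchange}
SR-CG converts $\bx_T$ into a base by pipage moves. Each move shifts mass
between two coordinates along a feasible segment and selects the endpoint
with the larger value of $\tv$. A final exchange stage accepts only
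feasible swaps that lower FP. The rounding argument of Ageev and Sviridenko
\cite{ageev} applies directly to the monomials of $P$, so the discrete
guarantee \cite[Corollary~3]{lixuxie} also needs no submodularity theorem.

\begin{corollary}[Guarantee for the discrete output]\label{cor:output}
Assume the hypotheses of Theorem~\ref{thm:finite}, and let
$\alpha=1-\ee^{-(1-\eta)\tau_0}$. A base can be reached from $\bx_T$ in at
most $|\cE|$ pipage moves. Every base $\cC_{\rm out}$ obtained from $\bx_T$
by pipage moves and subsequent FP-decreasing swaps satisfies
\begin{equation*}
 F(\cL(\cC_{\rm out}))\le(1-\alpha)F(\cN)+\alpha F^*.
\end{equation*}
\end{corollary}
\begin{proof}
Along the line on which $(x_e,x_f)$ becomes $(x_e+\lambda,x_f-\lambda)$,
each monomial of $P$ is affine in $\lambda$ or is a nonnegative multiple of
$(y_e-\lambda)(y_f+\lambda)$. Hence $\tv=1-P$ is convex in $\lambda$, and a
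pipage move cannot decrease it. The swaps increase $v$. Therefore
$v(\cC_{\rm out})\ge\tv(\bx_T)\ge\alpha v(\cC^\star)$, which rearranges to
the stated bound.

To reach a base, note that $\bx_T=\sum_ts_t\one_{\cC_t}$ has coordinate sum
$B$ and mode-$r$ sum at most $N_r-\kappa_r$. A nonintegral point of the
cube with these properties has at least two fractional coordinates. Choose
two, from a common mode if possible, and take the longest segment of the
above line inside the cube. If they share a mode, all mode sums are
constant on the segment. Otherwise each is the only fractional coordinate
of its mode, so no mode sum exceeds the ceiling of its current value. The
integer bounds $N_r-\kappa_r$ are respected in both cases, and each
endpoint has fewer fractional coordinates.
\end{proof}

\subsection{Scope of the argument}
The proof of Theorem~\ref{thm:finite} uses no random sets, second
derivatives, or matroid properties. It also does not need the sign of the
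residual, which \cite{lixuxie} obtains from directional concavity. As in
that paper, the theorem concerns completed runs and does not bound the
number of steps.

The product form of FP matters only for constructing the gradient
intervals. Suppose instead that each tensor entry
$p\in\cN_1\times\cdots\times\cN_R$ has an arbitrary sensing vector
$\boldsymbol\psi_p$, and that these vectors are not all zero. The
normalized FP of a Cartesian-product design then has the multilinear
extension
\begin{equation*}
 P(\by)=\frac1Z\sum_{p,q}(\boldsymbol\psi_p^\top\boldsymbol\psi_q)^2
 \prod_{e\in\mathcal S(p,q)}y_e,
 \qquad
 \mathcal S(p,q)=\bigcup_{r=1}^R\{(r,p_r),(r,q_r)\},
\end{equation*}
where $Z$ is chosen so that $P(\one)=1$. Its coefficients are nonnegative.
Theorem~\ref{thm:finite} and Corollary~\ref{cor:output} thus hold for this
model with the same proofs, provided that the certificate is computed from
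intervals containing the true gradient coordinates.

\section{Conclusion}
We have reproved the finite-step guarantee of Li, Xu, and Xie with its
original hypotheses and constant. The direction certificate and the final
contraction are the known arguments in condensed form. The simplification
lies in the gap inequality, where the submodularity theorem for tensor FP
and the calculus of submodular extensions are replaced by two bounds on a
monomial.

\end{document}
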